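# A factorial lower bound for approximate antisymmetry of a neural network layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer neural network on $n$ particles can be made antisymmetric by including $n!$ permuted copies of each neuron. We ask whether this cost can be avoided when antisymmetry is only required approximately, and show that it cannot. For uniform or Gaussian inputs in a fixed spatial dimension, the antisymmetric part of a network with $m$ neurons carries at most a fraction $2^{O(n)}m/n!$ of its squared norm. The activation functions and weights are unrestricted. Thus *every* nonzero antisymmetric function requires factorial width, even to obtain a constant overlap. On the cube we also allow each neuron to be an arbitrary function of $r$ linear forms, such as a deep network with a narrow first layer. The largest possible fraction is then $\min\{1,m\,r!/n!\}$, up to a factor $2^{O(n)}$, for all $m$ and $r$.

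**Keywords:** Fermions, Ridge functions, Approximate symmetry, Depth separation.

## 1 Introduction

The wave function of a system of electrons changes sign when two particles are exchanged. A numerical method must respect this constraint, since an unconstrained minimization of the energy finds a bosonic state. Neural network (NN) Ansatzes usually impose it through determinants [1,2] or through a signed sum over all permutations [3].

One could instead use an ordinary network and let it acquire the symmetry from data or from a penalty term. Hutter [4, Section 3] raised the possibility of a super-exponential obstacle to this approach. The configuration space consists of $n!$ equivalent regions, and the network may have to represent each one separately unless its architecture can merge them. On the other hand, approximate symmetry is often much cheaper than exact symmetry [5], and neurons with large weights can cancel to produce functions unlike any single neuron. To our knowledge it has remained open whether a network with far fewer than $n!$ hidden neurons in a single layer can be close to *any* normalized antisymmetric function.

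In this paper we answer this question, with matching bounds up to a factor exponential in $n$. A two-layer network needs $n!/2^{O(n)}$ neurons before a constant fraction of its norm can be antisymmetric. On the cube, if each unit may be an arbitrary function of $r$ linear forms, the threshold is $n!/r!$, up to the same factor. This also shows when depth can merge the $n!$ regions. In a network of polynomial size, some unit in the last hidden layer must depend on $n-O(n/\log n)$ independent directions. Three layers and $n-1$ directions suffice.

The proof on the cube expands the network in a frame whose elements are convolutions of two functions. The first factor is an average of translations, which preserves the form of the network. The second is a truncated exponential, whose Fourier transform is rational up to boundary terms. Rational functions of moderate degree span only a small space when restricted to a few low-dimensional subspaces. This limits the number of frame coefficients that the network can control within one orbit, whereas antisymmetry requires $n!$ coefficients of equal magnitude.

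### 1.1 Related work

Lower bounds for *exact* antisymmetry are known. The Vandermonde polynomial has Waring rank $(n-1)!$ [6], and an exactly antisymmetric sum of products of single-particle functions needs exponentially many terms [7]. These results do not bound the approximation error.

Abrahamsen and Lin [8] expand a neuron in plane waves and bound the overlaps of the resulting Slater determinants by Hadamard's inequality. Their bound implies that the Fourier coefficients of a normalized, approximately antisymmetric network have total mass $\Omega(\sqrt{n!})$. This does not bound the width when the weights are unrestricted. We use the plane-wave expansion in Section 4 and the determinant bound in Lemma 7.3. They also show that certain antisymmetrized networks can be evaluated approximately in polynomial time. Our results concern the number of neurons and are consistent with this.

Depth separations construct *particular* targets that are hard for two-layer networks [9,10]. Recent versions allow arbitrary ridge functions under Gaussian [11] or product distributions [12]. Worst-case rates over smoothness classes are known for ridge functions [13] and their multivariate versions [14]. Our bound holds for every function in a symmetry class and assumes no regularity. As in [9], we use that the frequencies of the network lie on a union of subspaces, and dimension counting for ridge functions goes back at least to [13]. The Gaussian proof uses the classical rank bound for catalecticant matrices, also called the method of partial derivatives [15], and a standard estimate for Hankel forms [16].

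## 2 Problem setting

Let $x=(x_1,\ldots,x_n)$ with $x_i\in\mathbb R^d$, and put $D=nd$. The *envelope* $\rho$ is a probability density on $\mathbb R^d$. Norms of functions of $x$ are taken in $L^2(\rho^{\otimes n})$, so that $\|f\|$ is the usual norm of the wave function $\sqrt{\rho^{\otimes n}}f$. Inner products are linear in the second argument.

For $\pi\in S_n$ write $\pi(f)(x)=f(x_{\pi(1)},\ldots,x_{\pi(n)})$. The orthogonal projection onto antisymmetric functions is

$$\mathcal Pf=\frac1{n!}\sum_{\pi\in S_n}(-1)^\pi\pi(f).$$

We also consider *Young subgroups* $G=S_{n_1}\times\cdots\times S_{n_L}$, which permute particles within each of $L$ species, for example the two spin species. The projection $\mathcal P_G$ is the same signed average over $G$.

For $f\ne0$ define the *antisymmetric fraction*

$$\alpha(f)=\|\mathcal Pf\|^2/\|f\|^2.$$

Every normalized antisymmetric function $\psi$ satisfies

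$$|\langle\psi,f\rangle|^2\le\alpha(f)\|f\|^2,\qquad \|\psi-f\|^2\ge1-\alpha(f).\tag{2.1}$$

An upper bound on $\alpha(f)$ therefore applies to all antisymmetric targets at once.

**Definition 2.1.** A *unit of rank $r$* is a square-integrable function of the form $x\mapsto g(Ax)$, where $A\in\mathbb R^{r\times D}$ and $g:\mathbb R^r\to\mathbb C$ is Borel measurable. A *network* is a sum

$$f(x)=\sum_{j=1}^m g_j(A_jx)\tag{2.2}$$

of units of ranks $r_1,\ldots,r_m$. Its *size* is $M=\sum_j r_j!$.

A two-layer NN has $r_j=1$, and its size is its width. Biases and output weights are absorbed into the functions $g_j$. A deeper NN with a linear output layer is also of the form (2.2). In that case $r_j$ is the dimension spanned by the weight vectors of the first-layer neurons on which the $j$th last hidden unit depends.

## 3 Main results

**Theorem 3.1** (Upper bound on the antisymmetric fraction). *There is an absolute constant $C\ge1$ with the following property. Let $\rho$ be uniform on $[0,1]^d$. For every network $f$ of size $M$ and every Young subgroup $G\subseteq S_n$,*

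$$\|\mathcal P_Gf\|^2\le C^{nd}\,\frac{M}{|G|}\,\|f\|^2.$$

*In particular, a nonzero sum of $m$ units of rank $r$ has $\alpha(f)\le C^{nd}\,m\,r!/n!$.*

The main step is a rank bound on grids of frame coefficients (Lemma 5.2). The dependence on $m$, $r$ and $n$ is optimal up to the factor $C^{nd}$.

**Proposition 3.2** (Matching lower bound). *Let $\rho$ be uniform on $[0,1]^d$, let $1\le r\le n$, and let $1\le m\le n!/r!$. There is a real sum of $m$ units of rank $r$ with $\alpha(f)=m\,r!/n!$. For $r=1$ it can be taken to be a two-layer ReLU network of width $O(n^2m)$.*

Theorem 3.1 extends to other envelopes as long as the particles remain confined.

**Corollary 3.3** (General envelopes). *Fix $d$, a continuous density $\rho$, and $c\in(0,1)$. Let $\psi_n$ be normalized antisymmetric functions such that the one-particle marginals of $|\psi_n|^2\rho^{\otimes n}$ form a tight family on the open set $\{\rho>0\}$. If $f_n$ is a network of size $M_n$ and $\|\psi_n-f_n\|^2\le1-c$, then $M_n\ge(n!)^{1-o(1)}$.*

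For two-layer networks with the Gaussian envelope, a different proof removes the confinement assumption and gives a small constant.

**Theorem 3.4** (Gaussian envelope). *Let $\rho=\mathcal N(0,I_d)$ and $n\ge2$. Every nonzero sum of $m$ units of rank one satisfies*

$$\alpha(f)\le4^{nd}\,n^{3/2}\,\frac m{n!}.$$

These bounds become vacuous when $d$ exceeds a multiple of $\log n$. The next one is independent of the dimension.

**Theorem 3.5** (Commuting reflections). *Let $\mathbb R^D=V_0\oplus V_1\oplus\cdots\oplus V_q$ be an orthogonal decomposition with $q\ge1$ and $V_1,\ldots,V_q$ nonzero. Equip $\mathbb R^D$ with the standard Gaussian measure. Let $\mathcal Q$ project onto the functions that are odd in each of the components $V_1,\ldots,V_q$. Every sum of $m$ units of rank one satisfies*

$$\|\mathcal Qf\|^2\le4\sqrt{q+1}\;\frac m{2^q}\,\|f\|^2.$$

*In particular, $\alpha(f)\le4\sqrt n\,2^{-\lfloor n/2\rfloor}m$ for all $n\ge2$ and all $d$.*

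**Remark 3.6** (The role of depth). Fix $d$, and suppose that a network on the cube has $\alpha(f)=\Omega(1)$ and at most $2^{O(n)}$ units. By Theorem 3.1 its largest rank $r$ satisfies $n!/r!\le2^{O(n)}$. Since $n!/r!\ge(n/e)^{n-r}$ for $r\le n$, this forces $r\ge n-O(n/\log n)$. Section 8 gives a three-layer ReLU network with $O(n^2)$ neurons, $r=n-1$, and $\alpha(f)$ arbitrarily close to $1$.

**Remark 3.7** (Dependence on $d$). The factors $C^{nd}$ and $4^{nd}$ cannot be replaced by $2^{O(n)}$ uniformly in $d$. For $d=n$, the determinant is a sum of at most $2^{n-1}B_n$ powers of linear forms [17], where the Bell number $B_n$ equals $n!/\Theta(\log n)^n$.

## 4 Reduction to plane waves

We prove Theorem 3.1 in Sections 4–6. Write $e_\omega(x)=e^{\mathrm i\omega\cdot x}$, and let $E_j\subseteq\mathbb R^D$ be the row space of $A_j$, so that $\dim E_j\le r_j$.

**Lemma 4.1.** *The network (2.2) is an $L^2$ limit of finite linear combinations of plane waves $e_\omega$ with $\omega\in E_1\cup\cdots\cup E_m$.*

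*Proof.* Let $\nu_j$ be the distribution of $A_jx$. If $h\in L^2(\nu_j)$ is orthogonal to all characters of $\mathbb R^{r_j}$, then the finite measure $h\nu_j$ has zero Fourier transform, so $h=0$. Hence $g_j$ is a limit of combinations of characters. The composition of a character with $A_j$ is a plane wave with frequency in $E_j$. ∎

The inequality in Theorem 3.1 passes to $L^2$ limits. We may therefore assume that

$$f\in\operatorname{span}\{e_\omega:\omega\in Z\},\qquad Z\subseteq E_1\cup\cdots\cup E_m\ \text{ finite}.\tag{4.1}$$

No estimate below depends on $|Z|$.

## 5 A frame of convolutions

We first work in one variable. Let $\varphi$ be the continuous function that equals $1$ on $[\frac14,\frac12]$, vanishes outside $[\frac18,\frac34]$, and is linear on the two remaining intervals. Put $\chi=\varphi'+8\varphi$, so that $|\chi|\le16$. Define

$$H=L^2\big([0,\tfrac14],\,t^{-1/2}dt\big),\qquad \Lambda=\{0,1\}\times\{1,2,4,\ldots\}\times\mathbb Z.$$

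A *label* $u=(\sigma,s,l)\in\Lambda$ specifies an endpoint of $[0,1]$, a scale $1/s$ near that endpoint, and a frequency. For $g\in L^2[0,1]$ write $g^0=g$ and $g^1(t)=g(1-t)$. With $\lambda_u=s(8+2\pi\mathrm il)$, define an operator $B_u:L^2[0,1]\to H$ and a functional $a_u$ on $H$ by

$$(B_ug)(t)=s^{3/4}\int_0^{3/4}\chi(sy)\,e^{-2\pi\mathrm ilsy}\,g^\sigma(t+y)\,dy,$$

$$a_u(h)=s^{3/4}\int_0^{1/4}e^{-\lambda_ut}\,h(t)\,dt.$$

The frame coefficients of $g$ are $c_u(g)=a_u(B_ug)$.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ such that for all $h\in H$ and $g\in L^2[0,1]$,*

$$\sum_u|a_u(h)|^2\le C_0\|h\|_H^2,\qquad \sum_u\|B_ug\|_H^2\le C_0\|g\|^2,\qquad \|g\|^2\le4\sum_u|c_u(g)|^2.$$

The proof is in Appendix A. The weight $t^{-1/2}$ is chosen because its convolution with itself is constant. This lets the estimates hold up to the boundary of the cube.

For $u=(u_1,\ldots,u_D)\in\Lambda^D$ let $a_u$, $B_u$ and $c_u=a_uB_u$ denote the tensor products over the $D$ coordinates. Each inequality in Lemma 5.1 compares a bounded positive operator with a multiple of the identity. Taking tensor powers gives

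$$\sum_{u\in\Lambda^D}|a_u(h)|^2\le C_0^D\|h\|^2,\tag{5.1}$$

$$\sum_{u\in\Lambda^D}\|B_ug\|^2\le C_0^D\|g\|^2,\tag{5.2}$$

$$\|g\|^2\le4^D\sum_{u\in\Lambda^D}|c_u(g)|^2.\tag{5.3}$$

Here $g\in L^2([0,1]^D)$, while $h$ and $B_ug$ are measured in $H^{\otimes D}$.

### 5.1 Rank bound on grids

Let $\sigma(u)\in\{0,1\}^D$ be the vector of endpoints of $u$. For $\sigma\in\{0,1\}^D$, let $\sigma\omega$ be the vector with coordinates $(-1)^{\sigma_\nu}\omega_\nu$, and define

$$U_\sigma=\operatorname{span}\{e_{\sigma\omega}:\omega\in Z\}\subseteq H^{\otimes D}.$$

A translate of a plane wave is a multiple of that plane wave. Hence $B_uf\in U_{\sigma(u)}$ for $f$ as in (4.1). Let $\kappa(u)$ be the squared norm of the restriction of $a_u$ to $U_{\sigma(u)}$. Then

$$|c_u(f)|\le\sqrt{\kappa(u)}\,\|B_uf\|.\tag{5.4}$$

**Lemma 5.2.** *Let $\Gamma=\Gamma_1\times\cdots\times\Gamma_D$, where each $\Gamma_\nu\subseteq\Lambda$ has at most $n$ elements. Then*

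$$\sum_{u\in\Gamma}\kappa(u)\le(4C_0)^D\,R,\qquad R=\sum_{j=1}^m\binom{nD+r_j}{r_j}.$$

*Proof.* Fix $\sigma\in\{0,1\}^D$ and let $\Gamma^\sigma=\{u\in\Gamma:\sigma(u)=\sigma\}$. Consider the map

$$F:U_\sigma\to\ell^2(\Gamma^\sigma),\qquad Fh=(a_u(h))_{u\in\Gamma^\sigma}.$$

Its squared operator norm is at most $C_0^D$ by (5.1). Therefore

$$\sum_{u\in\Gamma^\sigma}\kappa(u)=\|F\|_{\mathrm{HS}}^2\le C_0^D\operatorname{rank}F.\tag{5.5}$$

The rank of $F$ is that of the matrix with entries $a_u(e_\omega)$, where $u\in\Gamma^\sigma$ and $\omega\in\sigma Z$. Writing $s_\nu$ for the scale parameter of $u_\nu$, we have

$$a_u(e_\omega)=\prod_{\nu=1}^D s_\nu^{3/4}\,\frac{1-e^{-\lambda_{u_\nu}/4}\,e^{\mathrm i\omega_\nu/4}}{\lambda_{u_\nu}-\mathrm i\omega_\nu}.$$

Multiply the column indexed by $\omega$ by $\prod_\nu\prod_{v\in\Gamma_\nu}(\lambda_v-\mathrm i\omega_\nu)$. This number is nonzero because $\operatorname{Re}\lambda_v>0$, so the rank is unchanged. Each row is now a function of the form

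$$\omega\longmapsto\sum_{S\subseteq\{1,\ldots,D\}}p_S(\omega)\prod_{\nu\in S}e^{\mathrm i\omega_\nu/4},$$

where the $p_S$ are polynomials of degree at most $nD$.

The subspace $\sigma E_j$ has dimension at most $r_j$. The restrictions of these functions to it therefore span a space of dimension at most $2^D\binom{nD+r_j}{r_j}$. The subspaces $\sigma E_j$ cover all columns, so $\operatorname{rank}F\le2^DR$. Substitute this into (5.5) and sum over the $2^D$ values of $\sigma$. ∎

## 6 Proof of Theorem 3.1

If some $r_j>n$, then $M\ge|G|$ and there is nothing to prove. Assume that all $r_j\le n$ and that $f$ is as in (4.1).

View $u\in\Lambda^D$ as a list of $n$ single-particle labels in $\Lambda^d$. The group $G$ permutes this list. We use the same frame for every particle, so permuting the arguments of $f$ permutes its coefficients accordingly.

If $u$ has a nontrivial stabilizer in $G$, then two particles of the same species have the same label. Exchanging them shows that $c_u(\mathcal P_Gf)=0$. Otherwise the orbit $O$ of $u$ is *free*, meaning that it has $|G|$ elements, and

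$$|c_u(\mathcal P_Gf)|\le\frac1{|G|}\sum_{v\in O}|c_v(f)|.$$

Square this and sum over $u\in O$. By (5.4) and Cauchy–Schwarz,

$$\sum_{u\in O}|c_u(\mathcal P_Gf)|^2\le\frac1{|G|}\Big(\sum_{v\in O}\kappa(v)\Big)\Big(\sum_{v\in O}\|B_vf\|^2\Big).\tag{6.1}$$

Each of the $D$ coordinates takes at most $n$ values on $O$. Thus $O$ lies in a grid to which Lemma 5.2 applies, and the first sum on the right is at most $(4C_0)^DR$. Sum (6.1) over all free orbits, using (5.3) on the left and (5.2) on the right. We obtain

$$\|\mathcal P_Gf\|^2\le(16C_0^2)^D\,\frac R{|G|}\,\|f\|^2.$$

It remains to compare $R$ with $M$. Put $y=n\sqrt{2d}$. For $r\le n$ we have $nD+r\le y^2$, and hence

$$\binom{nD+r}r\le\frac{y^{2r}}{r!}=r!\Big(\frac{y^r}{r!}\Big)^2\le r!\,e^{2y}\le r!\,e^{3D}.$$

So $R\le e^{3D}M$, and the theorem holds with $C=16e^3C_0^2$. ∎

### 6.1 General envelopes

**Lemma 6.1.** *Let $Q_1,\ldots,Q_L\subset\mathbb R^d$ be disjoint bounded boxes of positive volume, with $0<\sup_{Q_a}\rho\le2\inf_{Q_a}\rho$ for each $a$. Let $X$ be the set of configurations with at least $n'\ge1$ particles in $\bigcup_aQ_a$. Every network of size $M$ satisfies*

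$$\|1_X\mathcal Pf\|^2\le\varepsilon\|f\|^2,\qquad\varepsilon=(2LC^d)^n\,\frac M{n'!}.$$

*Proof.* Under $\rho^{\otimes n}$, condition on which particles lie in each box and on the positions of all particles outside the boxes. Consider an outcome belonging to $X$. Suppose that box $a$ contains $n_a$ particles, and put $n''=\sum_an_a\ge n'$. The conditional measure is invariant under $G=\prod_aS_{n_a}$, and $|G|\ge n''!/L^{n''}$.

Map each box affinely to the unit cube. Almost surely, $f$ becomes a network of size $M$ in the $n''$ remaining particles. The conditional density varies by a factor of at most $2^{n''}$. Theorem 3.1 therefore gives $\|\mathcal P_Gf\|_*^2\le\varepsilon\|f\|_*^2$, where $*$ denotes the conditional measure.

The function $\mathcal Pf$ is antisymmetric under $G$, so

$$|\langle\mathcal Pf,f\rangle_*|=|\langle\mathcal Pf,\mathcal P_Gf\rangle_*|\le\sqrt\varepsilon\,\|\mathcal Pf\|_*\|f\|_*.$$

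Since $X$ is invariant under $S_n$, the operator $1_X\mathcal P$ is an orthogonal projection. Averaging over the outcomes and applying Cauchy–Schwarz gives

$$\|1_X\mathcal Pf\|^2=\langle1_X\mathcal Pf,f\rangle\le\sqrt\varepsilon\,\|1_X\mathcal Pf\|\,\|f\|.\qquad∎$$

*Proof of Corollary 3.3.* Fix $\delta\in(0,1)$. Choose a compact subset of $\{\rho>0\}$ whose complement has mass at most $\delta c/4$ under every one-particle marginal. By continuity it can be covered by boxes as in Lemma 6.1, with $L$ independent of $n$.

Take $n'=\lceil(1-\delta)n\rceil$. Markov's inequality gives $\|1_{X^c}\psi_n\|^2\le c/4$. The assumption $\|\psi_n-f_n\|^2\le1-c$ implies that $f_n\ne0$ and

$$\sqrt c\,\|f_n\|\le|\langle\psi_n,f_n\rangle|\le\|1_X\mathcal Pf_n\|+\tfrac12\sqrt c\,\|f_n\|.$$

Lemma 6.1 now gives $M_n\ge\frac c4\,n'!/(2LC^d)^n$. Thus $\liminf_n\log M_n/\log n!\ge1-\delta$ for every $\delta$. ∎

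## 7 Proofs for the Gaussian envelope

The Hermite expansion identifies $L^2(\mathcal N(0,I_D))$ isometrically with the direct sum over $k\ge0$ of the symmetric tensors in $(\mathbb C^D)^{\otimes k}$. It commutes with orthogonal transformations of $\mathbb R^D$. For a real unit vector $w$, it maps the normalized Hermite polynomial of degree $k$ in $w\cdot x$ to $w^{\otimes k}$. The degree-$k$ component of a sum of $m$ units of rank one is therefore

$$f_k=\sum_{j=1}^m\gamma_{jk}\,w_j^{\otimes k},\qquad\gamma_{jk}\in\mathbb C.$$

The projections $\mathcal P$ and $\mathcal Q$ preserve degrees and vanish in degree zero. For $k\ge1$ put $p=\lfloor k/2\rfloor$. Let $\mathsf F(T)$ be the matrix obtained from a tensor $T$ by using its first $p$ indices for the rows and the remaining indices for the columns.

**Lemma 7.1.** *Let $\Pi$ be $\mathcal P$ or $\mathcal Q$. Suppose that $\|\mathsf F(T)\|_{\mathrm{op}}^2\le\beta$ for every unit symmetric tensor $T$ in the range of $\Pi$, in every degree. Then $\|\Pi f\|^2\le m\beta\|f\|^2$.*

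*Proof.* The matrix $\mathsf F(f_k)$ has rank at most $m$, so its trace norm is at most $\sqrt m\,\|f_k\|$. Hence $|\langle T,f_k\rangle|\le\sqrt{m\beta}\,\|f_k\|$. Maximize over $T$, square, and sum over $k$. ∎

### 7.1 Proof of Theorem 3.4

The next lemma is a homogeneous version of the boundedness criterion for Hankel forms on Fock space [16].

**Lemma 7.2.** *Every symmetric tensor $T$ of degree $k$ satisfies*

$$\|\mathsf F(T)\|_{\mathrm{op}}\le2^{D-1}\max_{z\in\mathbb C^D,\ |z|=1}|\langle T,z^{\otimes k}\rangle|.$$

*Proof.* Let $N_k=\binom{k+D-1}{D-1}$, and let $z$ be uniform on the complex unit sphere. By Schur's lemma, $N_k\,\mathbb E\,|z^{\otimes k}\rangle\langle z^{\otimes k}|$ is the projection onto symmetric tensors. It suffices to test $T$ against $a\otimes b$, where $a$ and $b$ are unit symmetric tensors of degrees $p$ and $k-p$. We have

$$\langle T,a\otimes b\rangle=N_k\,\mathbb E\big[\langle T,z^{\otimes k}\rangle\,\langle z^{\otimes p},a\rangle\,\langle z^{\otimes(k-p)},b\rangle\big].$$

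By Cauchy–Schwarz its modulus is at most $N_k/\sqrt{N_pN_{k-p}}$ times the maximum in the statement. Finally,

$$\frac{N_k}{\sqrt{N_pN_{k-p}}}\le\frac{N_k}{N_p}=\prod_{i=1}^{D-1}\frac{k+i}{p+i}\le2^{D-1}.\qquad∎$$

The activation functions are arbitrary, so we need to bound this maximum uniformly in $k$.

**Lemma 7.3.** *For every $k\ge1$ and every unit vector $z\in\mathbb C^{nd}$, we have $\|\mathcal Pz^{\otimes k}\|^2\le4n^{3/2}/n!$.*

*Proof.* On $\mathbb C^d$ consider the kernel

$$K(v,v')=\exp\big(\langle v,v'\rangle-|v|^2/2-|v'|^2/2\big).$$

It is positive semidefinite, has unit diagonal, and satisfies $|K(v,v')|=e^{-|v-v'|^2/2}$. Any determinant $\det(K(v_i,v'_j))_{ij}$ is an inner product of two exterior products of unit vectors. As in [8], Hadamard's inequality bounds its modulus by $1$.

Put $v_i=\sqrt k\,z_i$ and define

$$\Delta(\theta)=\det\big(K(v_i,e^{\mathrm i\theta}v_j)\big)_{ij}=e^{-k}\sum_{\pi\in S_n}(-1)^\pi\exp\big(ke^{\mathrm i\theta}\langle z,\pi z\rangle\big).$$

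The coefficient of $e^{\mathrm ik\theta}$ is $(e^{-k}k^k/k!)\,n!\,\|\mathcal Pz^{\otimes k}\|^2$. Since $k!\le e\,k^{k+1/2}e^{-k}$,

$$n!\,\|\mathcal Pz^{\otimes k}\|^2\le\frac{e\sqrt k}{2\pi}\int_0^{2\pi}|\Delta(\theta)|\,d\theta.\tag{7.1}$$

Choose $j$ with $|v_j|\ge\sqrt{k/n}$ and expand the determinant along column $j$. All minors have modulus at most $1$, so

$$|\Delta(\theta)|\le\sum_{i=1}^n e^{-|v_i-e^{\mathrm i\theta}v_j|^2/2}.$$

Let $\theta_i$ minimize $|v_i-e^{\mathrm i\theta}v_j|$. For $|\theta-\theta_i|\le\pi$, the triangle inequality gives

$$|v_i-e^{\mathrm i\theta}v_j|\ge\tfrac12|e^{\mathrm i\theta}-e^{\mathrm i\theta_i}|\,|v_j|\ge|v_j|\,|\theta-\theta_i|/\pi.$$

Each of the $n$ terms therefore has mean at most $\sqrt{\pi/2}/|v_j|$ over the circle. The right side of (7.1) is at most $e\sqrt{\pi/2}\,n^{3/2}\le4n^{3/2}$. ∎

*Proof of Theorem 3.4.* If $T=\mathcal PT$ has norm one, then $|\langle T,z^{\otimes k}\rangle|\le\|\mathcal Pz^{\otimes k}\|$. Lemmas 7.2 and 7.3 give $\|\mathsf F(T)\|_{\mathrm{op}}^2\le4^Dn^{3/2}/n!$. Apply Lemma 7.1. ∎

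### 7.2 Proof of Theorem 3.5

Choose an orthonormal basis adapted to $V_0,\ldots,V_q$, and let $T=\mathcal QT$ be a unit symmetric tensor of degree $k$. An entry of $T$ can be nonzero only if each of $V_1,\ldots,V_q$ occurs an odd number of times among its indices.

Classify the rows of $\mathsf F(T)$ by the vector $\eta\in\{0,1\}^q$ of parities of these occurrences. Rows of class $\eta$ are supported on columns of the complementary class. Thus $\mathsf F(T)$ is block diagonal, and its operator norm is at most the largest Hilbert–Schmidt norm of a block.

Draw a sequence of $k$ indices with probability equal to the squared modulus of the corresponding entry of $T$. Since $T$ is symmetric, the squared Hilbert–Schmidt norm of block $\eta$ is the probability that a uniformly random $p$-subset of the positions has class $\eta$. We bound this probability for each fixed sequence, using the standard estimate

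$$\frac1{2\sqrt h}\le2^{-h}\binom h{\lfloor h/2\rfloor}\le\frac1{\sqrt h},\qquad h\ge1.$$

Let $S$ be a uniformly random subset of the $k$ positions, of any size. Some component $V_a$ occupies $h\ge k/(q+1)$ positions. First reveal $S$ outside those positions. At least $q-1$ independent fair parities must take prescribed values. The condition $|S|=p$ then prescribes the size of the remaining part of $S$. Hence

$$\Pr\big(S\text{ has class }\eta\ \big|\ |S|=p\big)\le\frac{2^{1-q}/\sqrt h}{1/(2\sqrt k)}\le4\sqrt{q+1}\,2^{-q}.$$

Lemma 7.1 proves the first claim.

For the second, take $q=\lfloor n/2\rfloor$ and let $V_a$ be the $(-1)$-eigenspace of the exchange of particles $2a-1$ and $2a$. Every antisymmetric function lies in the range of $\mathcal Q$, so $\|\mathcal Pf\|\le\|\mathcal Qf\|$. ∎

## 8 Matching constructions

Write $y_i$ for the first coordinate of particle $i$.

*Proof of Proposition 3.2.* Let $\tau$ be a nonzero triangle wave with period $1$ and mean zero. Define

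$$t_\pi(x)=\tau\Big(\sum_{i=1}^n i\,y_{\pi(i)}\Big),\qquad\pi\in S_n.$$

The Fourier series of $t_\pi$ on the cube is supported on the nonzero integer multiples of a permutation of $(1,\ldots,n)$. These supports are disjoint for different $\pi$. The $t_\pi$ are therefore orthogonal, and we scale $\tau$ so that they have norm one. Then $\mathcal Pt_\pi=(-1)^\pi\mathcal Pt_{\mathrm{id}}$ and $\|\mathcal Pt_{\mathrm{id}}\|^2=1/n!$.

Partition $S_n$ according to $(\pi(r+1),\ldots,\pi(n))$. Each class has $r!$ elements. Within a class, the linear forms $\sum_i i\,y_{\pi(i)}$ differ by forms that involve the same $r$ particles and whose coefficients sum to zero. They span a space of dimension at most $r$, so the signed sum over a class is a unit of rank $r$.

Let $f=\sum(-1)^\pi t_\pi$, summed over $m$ classes. Then $\|f\|^2=m\,r!$ and $\|\mathcal Pf\|^2=(m\,r!)^2/n!$, as required. The argument of $\tau$ ranges over an interval of length $O(n^2)$, so each $t_\pi$ uses $O(n^2)$ ReLU neurons. ∎

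For the Gaussian envelope, replace $\tau$ by $y\mapsto\sqrt2\cos(by)$. The functions $t_\pi$ become orthonormal as $b\to\infty$, and $\alpha(f)\to m\,r!/n!$. So Theorem 3.4 is also optimal up to $2^{O(nd)}$.

Similarly, choose unit vectors $v_a\in V_a$ and sum $\prod_{a=1}^q\epsilon_ae^{\mathrm ib\epsilon_av_a\cdot x}$ over $m\le2^q$ distinct sign vectors $\epsilon$. The ratio $\|\mathcal Qf\|^2/\|f\|^2$ tends to $m/2^q$. The first bound in Theorem 3.5 is thus optimal up to the factor $4\sqrt{q+1}$.

### 8.1 Three layers

Consider the antisymmetric function $\psi(x)=\prod_{i<j}\operatorname{sign}(y_j-y_i)$ on the cube. For $\delta>0$, one hidden layer computes

$$N_\delta(x)=\sum_{i<j}\frac{\operatorname{ReLU}(y_i-y_j)-\operatorname{ReLU}(y_i-y_j-\delta)}\delta.$$

This equals the number of inversions unless two of the $y_i$ are within distance $\delta$. That event has probability at most $n^2\delta$.

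A second hidden layer applies to $N_\delta$ the piecewise linear interpolation of $k\mapsto(-1)^k$ on $\{0,\ldots,\binom n2\}$. The resulting network has $O(n^2)$ neurons and satisfies $\|f-\psi\|^2\le4n^2\delta$. It depends only on the differences $y_i-y_j$, so its units have rank $n-1$. By (2.1), $\alpha(f)\to1$ as $\delta\to0$. In contrast, every two-layer network of width $m$ has squared error at least $1-C^{nd}m/n!$ for this target.

## 9 Conclusion

In fixed spatial dimension, relaxing exact antisymmetry to a constant overlap saves at most an exponential factor from the $n!$ neurons used by explicit antisymmetrization. This holds for all targets, weights and activation functions under uniform or Gaussian inputs. On the cube, units of rank $r$ save a further factor of $r!$, again up to an exponential factor.

The constant in Theorem 3.1 is large, and we have not optimized it. The correct exponential factor remains open, as does the growth of the required width when $d$ is comparable to $n$. It would also be interesting to prove the bound for units of higher rank under the Gaussian envelope without a confinement assumption.

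## Appendix A. Proof of the frame bounds

We prove Lemma 5.1. As in [18], the estimates follow from Parseval's identity on short intervals. The functions $\sqrt s\,e^{2\pi\mathrm ilsy}$, $l\in\mathbb Z$, form an orthonormal basis on any interval of length $1/s$. We also use that, for each $y>0$, at most three values $s\in\{1,2,4,\ldots\}$ satisfy $sy\in[\frac18,\frac34]$.

**The functionals $a_u$.** Fix $\sigma$ and $s$, extend $h$ by zero, and let $I_p=[p/s,(p+1)/s]$. Parseval's identity and the triangle inequality in $\ell^2$ give

$$\Big(\sum_l|a_u(h)|^2\Big)^{1/2}\le s^{1/4}\sum_{p\ge0}\|e^{-8st}h\|_{L^2(I_p)}\le s^{1/4}\sum_{p\ge0}e^{-4p}\,\|e^{-4st}h\|_{L^2(I_p)}.$$

By Cauchy–Schwarz,

$$\sum_l|a_u(h)|^2\le2s^{1/2}\int_0^{1/4}e^{-8st}|h(t)|^2\,dt.$$

For every $t>0$ we have $\sum_s(st)^{1/2}e^{-8st}\le4$. Indeed, the terms with $st\le1$ sum to at most $(1-2^{-1/2})^{-1}<3.5$, and the remaining terms sum to less than $0.5$. Summing over $s$ and $\sigma$ gives $\sum_u|a_u(h)|^2\le16\|h\|_H^2$.

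**The operators $B_u$.** For fixed $\sigma$, $s$ and $t$, Parseval's identity gives

$$\sum_l|B_ug(t)|^2=s^{1/2}\int_0^{3/4}\chi(sy)^2\,|g^\sigma(t+y)|^2\,dy.$$

Since $sy\le1$ on the support of $\chi(sy)$, we have $\sum_ss^{1/2}\chi(sy)^2\le768\,y^{-1/2}$. Therefore

$$\sum_u\|B_ug\|_H^2\le768\sum_\sigma\int_0^{1/4}\!\!\int_0^{3/4}\frac{|g^\sigma(t+y)|^2}{\sqrt{ty}}\,dy\,dt\le1536\pi\,\|g\|^2.$$

The last step uses $\int_0^z(t(z-t))^{-1/2}dt=\pi$.

**The lower frame bound.** Let $h_u(y)=\sqrt s\,\varphi(sy)\,e^{-2\pi\mathrm ilsy}$. This function is Lipschitz and supported in $[0,\frac34]$, and

$$h_u'(y)+\lambda_uh_u(y)=s^{3/2}\chi(sy)\,e^{-2\pi\mathrm ilsy}.$$

The fundamental theorem of calculus gives

$$\int_0^{1/4}e^{-\lambda_ut}\,(h_u'+\lambda_uh_u)(z-t)\,dt=h_u(z)-e^{-\lambda_u/4}\,h_u(z-\tfrac14).$$

Substituting $z=t+y$ in the definition of $c_u$, we obtain

$$c_u(g)=\int_0^{3/4}g^\sigma(z)\,h_u(z)\,dz-e^{-\lambda_u/4}\int_0^{3/4}g^\sigma(z+\tfrac14)\,h_u(z)\,dz.$$

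The first term has squared $\ell^2(\Lambda)$ norm

$$\sum_\sigma\int_0^{3/4}|g^\sigma(z)|^2\sum_s\varphi(sz)^2\,dz\ge\|g\|^2,$$

because $\sum_s\varphi(sz)^2\ge1$ on $(0,\frac12]$. For the second term, use $|e^{-\lambda_u/4}|\le e^{-2}$ and $\sum_s\varphi(sz)^2\le3$. Its squared norm is at most $6e^{-4}\|g\|^2\le\|g\|^2/4$. The triangle inequality gives $\sum_u|c_u(g)|^2\ge\|g\|^2/4$.

Lemma 5.1 follows with $C_0=1536\pi$. ∎
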